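# A Sharp Threshold for the Optimality of the Adaptively Tuned Metropolis Adjusted Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive Langevin algorithm of Atchadé (2006) steers its preconditioner towards the covariance matrix of the target and its scale towards a prescribed acceptance rate. We determine when these are the right parameters for a log-concave target on $\mathbb R^d$. If the condition number is at most $d^{1/3}/\log^3d$, they minimize the warm-start mixing time, up to a constant factor, over all scales and all preconditioners meeting the same bound. Neither product structure nor third derivatives are needed. The exponent $1/3$ is sharp: with condition number $d^{1/3+\varepsilon}$, the tuned algorithm can need $\exp(d^{c})$ iterations on a nearly Gaussian target that a smaller scale samples in polynomial time. The main tool is a dimension-free, two-sided relation between the acceptance rate and the curvature of the Fisher information along the heat flow.

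**Keywords** Adaptive Markov Chain Monte Carlo · Langevin algorithms · Optimal scaling · Preconditioning · Log-concave distributions

**AMS Subject Classification** 65C05 · 65C40 · 60J22

## 1 Introduction

The speed of a Markov Chain Monte Carlo (MCMC) sampler depends on parameters that the user rarely knows how to set. An adaptive sampler learns them during the run. It cannot observe its own mixing time, so it aims at quantities that it can estimate. For the Metropolis Adjusted Langevin Algorithm (MALA) of Roberts and Tweedie (1996), Atchadé (2006) proposed to pursue two such goals together. The preconditioner tracks the covariance matrix of the target, as in Haario et al. (2001). The scale tracks an acceptance rate such as $0.574$, as in Atchadé and Rosenthal (2005). That paper gives conditions under which the parameters converge, and it treats their limit as the optimal algorithm. We ask whether the limit is in fact optimal.

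The existing evidence is of three kinds. Diffusion limits justify the value $0.574$ for smooth product targets and for certain changes of measure from a Gaussian (Roberts and Rosenthal 1998, 2001; Pillai et al. 2012), while rough product targets scale differently (Vogrinc and Kendall 2021). Worst-case theory gives a warm-start mixing time of order $\kappa\sqrt d$, up to logarithms, for condition number $\kappa$ (Chewi et al. 2021; Wu et al. 2022), and $\kappa d^{3/7}$ under a third-derivative bound (Chen et al. 2023). Those scales are designed for a class of targets, and they are not the ones that the adaptation selects. Finally, Hird and Livingstone (2023) compare preconditioners through the resulting condition number, and Titsias (2023) argues from the mean square jump for the inverse Fisher matrix in place of the covariance. None of these works compares the tuned MALA with its competitors on one given non-product target.

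We make that comparison for log-concave targets and find a transition at $\kappa=d^{1/3}$, which we locate up to logarithmic factors. Below it, both halves of the tuning rule are optimal up to a constant. Above it, the rule can be exponentially bad, because the tuned chain can be unable to cross a thin slab that divides the target into two equal halves. In earlier hard examples for MALA (Chewi et al. 2021; Lee et al. 2021a; Wu et al. 2022; Qin 2026), the difficulty either shows in the average acceptance rate or concerns escape from a set of very small probability. In ours the acceptance rate is asymptotically that of a standard Gaussian target.

A second contribution is a general result on acceptance rates. We introduce a functional $J$ of the proposal covariance and show that MALA accepts often if and only if $J$ is bounded. Up to a constant, $J$ is monotone for the order of positive matrices, and this is what singles out the covariance. The lower bound on the acceptance rate uses comparison with an exactly reversible kernel, an idea that Chewi et al. (2021) applied to the Langevin diffusion. Our kernel is different. It is built from the law of the target given a noisy observation, an object familiar from stochastic localization (Eldan 2013) and from auxiliary-variable samplers (Titsias and Papaspiliopoulos 2018; Lee et al. 2021b).

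Section 2 states the results. Section 3 constructs the example, and Section 4 develops the result on acceptance rates. Optimality is proved in Section 5, and the technical proofs are collected in Section 6.

## 2 Langevin Algorithms with Tuned Scale and Covariance

Let $\pi\propto e^{-U}$ be a density on $\mathbb R^d$ with covariance matrix $\Sigma$, and write $b=\nabla U$. For $\delta\in(0,\infty]$ the truncated drift is $D=-b\min(1,\delta/|b|)$. Given a positive definite matrix $B$, the proposal is
$$Q_B(x,\cdot)=\mathcal N\big(x+BD(x),\,2B\big).$$
A scale $\sigma$ and a preconditioner $\Lambda$ correspond to $B=h\Lambda$ with $h=\sigma^2/2$. Let $P_B$ be the resulting Metropolis-Hastings kernel.

Put $\mu_B(dx,dy)=\pi(dx)Q_B(x,dy)$, and let a star denote exchange of $x$ and $y$. The stationary flow of accepted moves and the stationary acceptance rate are
$$\nu_B=\mu_B\wedge\mu_B^*,\qquad \tau(B)=\nu_B(\mathbb R^d\times\mathbb R^d).$$
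The mixing time $T(B)$ is the least $n$ such that $n$ steps of $(I+P_B)/2$ bring every initial law bounded by $4\pi$ within total variation distance $1/4$ of $\pi$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\|\cdot\|_p$ for $L^p$ norms, and $\preceq$ for the order of symmetric matrices. The constants $c,C>0$ may change from line to line, and $\lesssim$ hides such a constant.

### 2.1 The Parameters Selected by the Adaptation

Fix $\bar\tau\in(0,1)$. The adaptive algorithm aims at the preconditioner $\Lambda_\pi=\Sigma+\varepsilon_2I$, where $\varepsilon_2$ is very small, and at a solution $h_*$ of
$$\tau(h\Lambda_\pi)=\bar\tau.\tag{2.1}$$
We allow any $\Lambda_\pi$ with $\Sigma\preceq\Lambda_\pi\preceq2\Sigma$. Define
$$\eta(B)=\sup_x\|B^{1/2}\nabla^2U(x)B^{1/2}\|,\qquad\kappa(\Lambda)=\eta(\Lambda)\,\lambda_{\max}(\Lambda^{-1}\Sigma).$$
We call $\Lambda$ *admissible* if $\kappa(\Lambda)\le d^{1/3}/\log^3d$.

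### 2.2 Optimality of the Tuned Algorithm

**Assumption A1** *The function $U$ is convex and $C^2$, with bounded Hessian.*

**Assumption A2** *The matrix $\Sigma$ is admissible.*

**Assumption A3** *The truncation level satisfies $\pi(|b|>\delta)\le d^{-3}$.*

**Remark 2.1**

1. If $m I\preceq\Lambda^{1/2}\nabla^2U\Lambda^{1/2}\preceq LI$, then $\kappa(\Lambda)\le L/m$ by the Poincaré inequality. So $\kappa$ is at most the usual condition number, and it does not require strong convexity.
2. The function $\kappa$ is scale invariant and is minimized at $\Sigma$. Hence (A2) holds as soon as some preconditioner is admissible.
3. (A3) includes the untruncated algorithm. Since $|b|$ is Lipschitz, it holds for every sufficiently large $\delta$.

**Theorem 2.1** *There are $c,C,d_0$, depending only on $\bar\tau$, with the following property. Assume (A1)–(A3) and $d\ge d_0$. Then (2.1) has a solution, and every solution $h_*$ satisfies*
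$$\frac c{h_*}\le\inf\big\{T(h\Lambda):h>0,\ \Lambda\text{ admissible}\big\}\le T(h_*\Lambda_\pi)\le\frac C{h_*}.$$

*Proof:* See Section 5. ■

Thus the tuned scale also reveals the mixing time, up to a constant. Atchadé (2006) assumed that (2.1) has a single solution and noted that this may fail. By Theorem 2.1, all solutions lie within a constant factor of each other and perform comparably.

The next result shows that (A2) cannot be relaxed by more than a power of $\log d$.

**Theorem 2.2** *There are $c,C,d_0$, depending only on $\bar\tau$, with the following property. For $d\ge d_0$ and $\log^2d\le N\le d^{1/20}$, there is a smooth $U$ with*
$$\tfrac12I\preceq\nabla^2U\preceq Cd^{1/3}N^9I$$
*such that, for every $\delta\in[3\sqrt d,\infty]$, the equation $\tau(h\Sigma)=\bar\tau$ has solutions, and every solution $h_*$ satisfies*
$$T(h_*\Sigma)\ge e^{cN},\qquad\text{whereas}\qquad\inf_{h>0}T(h\Sigma)\le Cd^{5/6}N^9.$$

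*Proof:* See Section 3. ■

The choice $N=\log^2d$ gives superpolynomial mixing at condition number $O(d^{1/3}\log^{18}d)$. The choice $N=d^{\varepsilon/9}$, for small $\varepsilon$, gives the statement in the abstract.

Both theorems concern the kernel at which the adaptation aims, and not the time needed to learn it. Theorem 2.1 makes no claim about competitors with an inadmissible preconditioner.

### 2.3 Two Bounds for the Nonadaptive Algorithm

The proof of Theorem 2.1 needs two elementary facts. Their constants are universal, and $d$ is assumed large.

**Proposition 2.1** *Assume (A1), $\delta=\infty$, $\Sigma\preceq\Lambda$ and $\eta(\Lambda)\le2d^{1/3}/\log^3d$. If $h\ge C(\log d/d)^{1/3}$, then $\tau(h\Lambda)\le d^{-2}$.*

**Proposition 2.2** *Assume (A1) and $\lambda_{\max}(\Lambda^{-1}\Sigma)=1$, and write $\tau=\tau(h\Lambda)$. Then $T(h\Lambda)\ge c/\tau$. If $\eta(h\Lambda)\le1$, then also $T(h\Lambda)\ge c/(h\sqrt\tau)$.*

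*Proof:* See Section 6.1. ■

We also use the bound of Lovász and Simonovits (1993) for lazy reversible chains. If $\nu_B(S\times S^c)\ge\phi$ whenever $1/32\le\pi(S)\le1/2$, then the distance to $\pi$ after $n$ steps from a law bounded by $4\pi$ is at most $1/8+4(1-\phi^2/2)^n$. Hence
$$T(B)\le C\phi^{-2}.\tag{2.2}$$

## 3 An Example Where the Tuning Fails

We prove Theorem 2.2 by perturbing the standard Gaussian law $\gamma$ inside a slab. The perturbation is the free energy of a random energy model (Derrida 1981). It has small values and a large, erratic gradient.

In this section constants may depend on $\bar\tau$. A quantity is *negligible* if it is at most $Ce^{-cN}$. Since $N\ge\log^2d$, multiplication by a fixed power of $d$ preserves this property. We take $\delta=\infty$ until the last step.

### 3.1 The Target

Set
$$k=\lceil d^{1/3}N^8\rceil,\quad R_0^2=k/N^4,\quad R^2=R_0^2+2/N^2,\quad R_1=R_0e^{2N/k},\quad\beta=N^5.$$
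Write $x=(t,u,x'')\in\mathbb R\times\mathbb R^k\times\mathbb R^{d-k-1}$. Take a homogeneous Poisson process on $\mathbb R^k$ with one point on average in a ball of radius $R_0$. Let $\mathcal C$ be its restriction to $\{|u|\le5\sqrt k\}$. Define $U=|x|^2/2+\psi$, where
$$\psi(x)=\frac1{2\beta}\log\Big(1+\sum_{a\in\mathcal C}e^{\beta(R^2-t^2-|u-a|^2)/2}\Big).\tag{3.1}$$

Let $w_a$ be the term of index $a$ divided by the whole argument of the logarithm, and let $v_a=(-t,a-u,0)$. Then $g:=\nabla\psi=\frac12\sum w_av_a$, and a second differentiation gives
$$-\tfrac12I\preceq\nabla^2\psi\preceq\tfrac\beta2\Big(\sum w_a|v_a|^2\Big)I.$$
Since $|v_a|^2\le R^2+(2/\beta)\log(1/w_a)$, we have
$$\sum w_a|v_a|^2\le R^2+(2/\beta)\log(1+|\mathcal C|).$$
The mean of $|\mathcal C|$ is $(5N^2)^k$, so $1+|\mathcal C|\le d^k$ with probability tending to one. On that event $|g|\le R_0$ everywhere, and the Hessian bounds of Theorem 2.2 hold.

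Let $\mathcal B_x\subset\mathbb R^k$ be the ball of center $u$ and radius $R_1$. Define $\tilde\psi(x)$ and $\tilde g(x)$ by the formulas for $\psi$ and $g$, using only the points of $\mathcal C\cap\mathcal B_x$.

**Lemma 3.1** *Fix $x$ with $|t|\le\sqrt k$ and $|u|\le3\sqrt k$. Outside an event of negligible probability, the following hold.*

*(i) The ball $\mathcal B_x$ contains at most $2e^{2N}$ points of $\mathcal C$, all at squared distance at least $R_1^2-8/N^3$ from $u$. The differences $\psi-\tilde\psi$ and $g-\tilde g$ at $x$ are negligible.*

*(ii) If $|t|\ge2/N$, then $\psi(x)$ and $g(x)$ are negligible.*

*(iii) If $|t|\le1/N$, then the $u$-component of $\tilde g(x)$ has norm at least $cR_0/N$.*

*Proof:* Let $\varrho_1<\varrho_2<\cdots$ be the distances from $u$ to the points of the unrestricted process. The numbers $\lambda_j=(\varrho_j/R_0)^k$ form a Poisson process of rate one. Outside a negligible event, $e^{-N}\le\lambda_1\le N$ and $\lambda_j\ge j/2$ for all $j\ge N$. Then $|\varrho_1^2-R_0^2|\le3/N^3$, while $R_1^2\le R_0^2+5/N^3$.

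The ratio of the $j$th term in (3.1) to the first is
$$e^{-\beta(\varrho_j^2-\varrho_1^2)/2}\le(\lambda_1/\lambda_j)^{\beta\varrho_1^2/k}\le(\lambda_1/\lambda_j)^2.$$
These ratios sum to at most $6N$, and those with $\lambda_j>e^{2N}$ sum to $O(N^2e^{-2N})$. This proves (i).

If $|t|\ge2/N$, the first term is at most $e^{-N^3/2}$, which gives (ii).

If $|t|\le1/N$, the first term is at least one, so the nearest point has weight at least $1/(7N)$. Given its distance and all the other points, its direction from $u$ is uniform. With probability $1-e^{-ck}$, this direction has a component of size at least $1/2$ orthogonal to the total contribution of the other points. This proves (iii). ■

### 3.2 The Slab Blocks the Chain

Let $Z=\int e^{-\psi}d\gamma$ and $S=\{t<0\}$. Then $Z\pi\le\gamma$, and $\pi(S)=1/2$ by symmetry.

**Lemma 3.2** *Let $B$ be a deterministic diagonal matrix whose entries lie between two constant multiples of $d^{-1/3}$. Then $\mathbb E[Z\nu_B(S\times S^c)]$ is negligible.*

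*Proof:* Take $\mathcal C$, $x\sim\gamma$ and $\xi\sim\gamma$ independent, and set
$$y=x-B(x+\tilde g(x))+(2B)^{1/2}\xi.$$
Write $\Pr$ for their joint law. By Lemma 3.1(i), for any event $A$ concerning $(\mathcal C,x,y)$, the quantity $\mathbb E[Z\mu_B(A)]$ exceeds $\Pr(A)$ by at most a negligible amount.

The drift in the coordinate $t$ is $O(d^{-1/3}|t|)$, and the noise has variance $O(d^{-1/3})$. So $\Pr(t_x<-1/N,\ t_y\ge0)$ is negligible, and it remains to bound $\nu_B(|t_x|\le1/N)$.

Let $\omega(x)$ be the unit vector along the $u$-component of $\tilde g(x)$, or zero if that component vanishes. Put
$$\Phi(x,y)=d^{1/6}\langle y-x+Bx,\ \omega(x)\rangle.$$
Because $\nu_B\le\mu_B$ and $\nu_B\le\mu_B^*$, for any $c_1>0$,
$$\nu_B(|t_x|\le1/N)\le\mu_B\big(|t_x|\le1/N,\ \Phi(x,y)>-c_1N\big)+\mu_B\big(\Phi(y,x)\le-c_1N\big).\tag{3.2}$$

Given $(\mathcal C,x)$, the variable $\Phi(x,y)$ is Gaussian with bounded variance. On the event in Lemma 3.1(iii), its mean is at most $-cd^{-1/6}R_0/N\le-cN$. For small $c_1$, the first event in (3.2) therefore has negligible probability under $\Pr$.

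For the second event, form $\mathcal C'$ by replacing the points of $\mathcal C$ in $\mathcal B_x$ with an independent Poisson sample. Then $\mathcal C'$ has the law of $\mathcal C$ and is independent of $(x,y)$. We claim that $\mathcal C$ and $\mathcal C'$ agree on $\mathcal B_y$ outside a negligible event.

By Lemma 3.1(i), it suffices to exclude from $\mathcal B_y$ at most $4e^{2N}$ points $a$, which are independent of $\xi$ and satisfy $R_1^2-8/N^3\le|u_x-a|^2\le R_1^2$. We have
$$|u_y-a|^2-|u_x-a|^2=|u_y-u_x|^2+2\langle u_x-a,\ u_y-u_x\rangle.$$
Outside a single negligible event, the first term is at least $cd^{-1/3}k\ge cN^8$. In the second term, the drift contributes $O(d^{-1/3}R_0\sqrt k)=O(N^6)$, and the noise contributes a centered Gaussian with standard deviation $O(N^2)$. A union bound, of size $4e^{2N}e^{-cN^{12}}$, proves the claim.

We may thus compute $\omega(y)$ from $\mathcal C'$. Given $(x,y)$ with $|u_y|\le3\sqrt k$, its law is then rotation invariant in $\mathbb R^k$. Outside a negligible event, the $u$-component of $x-y+By$ has norm $O(d^{-1/6}\sqrt k)$. Concentration on the sphere now bounds the probability of $\Phi(y,x)\le-c_1N$ by $e^{-cN^2}$. ■

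### 3.3 Proof of Theorem 2.2

*The covariance.* By Lemma 3.1(ii), $\mathbb E\int\min(1,\psi+|g|)\,d\gamma=O(1/N)$. So with probability tending to one,
$$\int\min(1,\psi+|g|)\,d\gamma\le N^{-1/2}.\tag{3.3}$$
Then $Z\to1$, and the total variation distance from $\pi$ to $\gamma$ tends to zero.

Consider the integrals $\int\varphi e^{-\psi}d\gamma$ for $\varphi\in\{1,x_i,x_ix_j\}$. Replacing $\psi$ by $\tilde\psi$ changes them negligibly in $L^1$. The variables $\tilde\psi(x)$ and $\tilde\psi(x')$ are independent when $|u-u'|>2R_1$, and this fails with $\gamma\otimes\gamma$-probability at most $e^{-ck}$. So the modified integrals have negligible variance. The law of $\mathcal C$ is invariant under coordinate reflections. It follows that, with probability tending to one, $\Sigma$ is at negligible distance from a deterministic diagonal matrix $\Sigma_0$ with $\|\Sigma_0-I\|=o(1)$.

*The tuned scale.* For $h\le100$, (3.3) shows that $\mu_{h\Sigma}$ is within $o(1)$ in total variation of its analogue for the target $\gamma$, uniformly in $h$. For that target and $B=h\Sigma$,
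$$\log(d\mu_B/d\mu_B^*)=\tfrac14\big(\langle y,By\rangle-\langle x,Bx\rangle\big).$$
Under $\mu_B$ this has mean $\operatorname{tr}(B^3)/4$ and variance $O(h^3d)$. By Chebyshev's inequality, the acceptance rate tends to one as $h^3d\to0$ and to zero as $h^3d\to\infty$.

For $h>100$ we have $|x|<2\sqrt d<|y|$ with $\mu_B$-probability $1-o(1)$, so $\tau(B)\le2\mu_B(|y|\le|x|)=o(1)$. By continuity, solutions $h_*$ exist, and they all lie in $[K^{-1}d^{-1/3},Kd^{-1/3}]$ for some $K=K(\bar\tau)$.

*The bottleneck.* Apply Lemma 3.2 and Markov's inequality to $B=h\Sigma_0$, for $h$ in an evenly spaced grid of $\lceil e^{c'N}\rceil$ points of this interval, with $c'$ small. With probability tending to one, $\nu_B(S\times S^c)$ is negligible on the whole grid. Fix a configuration $\mathcal C$ having all the properties obtained so far.

In the range considered, $B\mapsto\mu_B$ is Lipschitz in total variation, with a constant polynomial in $d$. Also, truncation at $\delta\ge3\sqrt d$ changes every $\mu_B$ by at most $\pi(|x|>2\sqrt d)\le2e^{-cd}$. So for all such $\delta$ the location of $h_*$ is as above, and $\nu_{h_*\Sigma}(S\times S^c)$ is negligible.

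A lazy chain started from $\pi(\cdot\mid S)$ leaves $S$ within $n$ steps with probability at most $n\nu_{h_*\Sigma}(S\times S^c)$. Hence $T(h_*\Sigma)\ge e^{cN}$.

*A smaller scale.* For $h=d^{-5/6}N^{-9}$ we have $\eta(h\Sigma)\lesssim d^{-1/2}$. Parts (i) and (iv) of Theorem 4.1 below, with (2.2), give $T(h\Sigma)\le C/h$. ■

## 4 A General Result on Acceptance Rates

In this section we assume (A1) and $\delta=\infty$. Constants are universal unless stated otherwise. Fix $B$ with $\eta=\eta(B)\le\eta_0$, where $\eta_0$ is a small universal constant. The algorithm commutes with linear changes of variables, so we choose coordinates in which $B=I$. Then $0\preceq\nabla^2U\preceq\eta I$.

Let $x\sim\pi$ and $z=x+\zeta$, where $\zeta$ is an independent standard Gaussian vector. The law $\pi_1$ of $z$ is log-concave. The law of $x$ given $z$ is $\pi_z\propto e^{-U(x)-|x-z|^2/2}$. Denote its expectation operator, mean and covariance by $\mathbb E_z$, $\bar x$ and $V$, and put $\gamma_z=\mathcal N(\bar x,V)$. Differentiation and integration by parts give
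$$\bar b(z):=-\nabla\log\pi_1(z)=z-\bar x=\mathbb E_zb,\qquad H(z):=\nabla\bar b(z)=I-V.$$
Define
$$M=V^{-1}-I,\qquad r(x)=b(x)-\bar b-M(x-\bar x),\qquad\rho(z)^2=\mathbb E_z|r|^2,$$
$$J(B)=\mathbb E|b(x)|^2-\mathbb E|\bar b(z)|^2-\mathbb E\|H(z)\|_F^2.$$
If $\mathcal I(t)$ is the Fisher information of $x+\sqrt t\zeta$, then $J=\mathcal I(0)-\mathcal I(1)+\mathcal I'(1)$. This interpretation is not used below.

**Theorem 4.1** *Assume (A1) and $\eta=\eta(B)\le\eta_0$.*

*(i) We have $0\le J(B)\le2\eta^2d$. If $0\prec A\preceq\varepsilon B$ with $\varepsilon\le1$, then $J(A)\le9\varepsilon J(B)$.*

*(ii) We have $\tau(B)\ge1-C\sqrt{J(B)}$.*

*(iii) If $\tau(B)\ge e^{-s}$ with $2\le s\le\eta^{-1/2}$, then $J(B)\le Cs$.*

*(iv) If $J(B)\le J_0$ and $B\succeq h\Sigma$ with $h\le1$, then for $1/32\le\pi(S)\le1/2$,*
$$\nu_B(S\times S^c)\ge c(J_0)\sqrt h-e^{-1/\sqrt\eta}.$$

### 4.1 Preliminaries

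A law whose potential has Hessian at least $I$, such as $\pi_z$ or $\gamma_z$, satisfies the Poincaré, logarithmic Sobolev and Talagrand inequalities with the constants of the standard Gaussian (Bakry et al. 2014). In particular $W_2^2\le2\,\mathrm{KL}$. For an $a$-Lipschitz vector-valued function $F$, it also satisfies
$$\|F\|_p\le\|F\|_2+Ca\sqrt p,\qquad\log\mathbb Ee^{|F|^2}\le2\mathbb E|F|^2\quad\text{if }a\le\tfrac12\tag{4.1}$$
(Aida et al. 1994). For real $F$ it satisfies $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{|\nabla F|^2}$ (Bobkov and Götze 1999).

Let $D_2(\mathsf P\|\mathsf P')=\log\int(d\mathsf P/d\mathsf P')\,d\mathsf P$. The variational formula for entropy gives
$$\mathrm{KL}(\lambda\|\mathsf P')\le2\,\mathrm{KL}(\lambda\|\mathsf P)+D_2(\mathsf P\|\mathsf P').\tag{4.2}$$
If $\mathsf P$ and $\mathsf P'$ have the same $z$-marginal, the same argument allows us to replace the last term by the $\lambda$-average of $D_2(\mathsf P(\cdot|z)\|\mathsf P'(\cdot|z))$.

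Part (iv) uses the Kannan–Lovász–Simonovits inequality (Bizeul et al. 2026; see also Balasubramanian and Kasiviswanathan 2026). We use its $L^1$ form, which is equivalent by Milman (2009): a log-concave law with covariance at most $aI$ satisfies
$$\mathbb E|F-\operatorname{med}F|\le C\sqrt a\;\mathbb E|\nabla F|.\tag{4.3}$$
The earlier bound of Klartag (2023) could be used instead, at the cost of a factor $\log d$ in the upper bounds on $T$.

The next two lemmas are proved in Section 6.2.

**Lemma 4.1** *For every $z$, the following hold.*

*(a) We have $0\preceq H\preceq M\preceq\mathbb E_z\nabla^2U\preceq\eta I$. The map $r$ is $\eta$-Lipschitz and is orthogonal in $L^2(\pi_z)$ to all affine maps. Moreover $J=\mathbb E[\rho^2+\operatorname{tr}(M^3V^2)]$.*

*(b) For every direction $\theta$, $|\partial_\theta\rho|+\|\partial_\theta H\|_F\lesssim\sqrt{\eta\langle\theta,H\theta\rangle}$. Also $\sum_i\|\partial_iH\|_F^2\le4\rho^2$.*

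*(c) We have $W_2(\pi_z,\gamma_z)\le\rho$ and $D_2(\pi_z\|\gamma_z)+D_2(\gamma_z\|\pi_z)\lesssim\rho^2$. In $L^2(\gamma_z)$, the map $r$ has norm at most $2\rho$, and its projection on the affine maps has norm $O(\eta\rho)$.*

Put $\Gamma=1+\sqrt J$, $\bar H(x)=\mathbb E[H(z)|x]$ and $f(x)=|\mathbb E[\bar b(z)|x]-b(x)|$.

**Lemma 4.2** *We have $J\le\|f\|_2^2\le5J$. For $2\le p\le\eta^{-1/2}$,*
$$\big\|f-\|f\|_2\big\|_p\lesssim1,\qquad\|\rho\|_p\lesssim\Gamma,\qquad\big\|\,\|M^2\|_F\big\|_p\lesssim\sqrt\eta\,\Gamma.$$

### 4.2 Proof of Theorem 4.1 (i)

The Poincaré inequality gives $\rho^2\le\eta^2d$, so the first claim follows from Lemma 4.1(a).

For the second, write $z'=x+A^{1/2}\zeta'$ and $z=z'+(I-A)^{1/2}\zeta''$, with independent standard Gaussian noises. Let $\mathbb E'$ denote expectation given $(z,z')$. After the change of variables $A^{-1/2}$, the conditional law of $x$ is the local law associated with $A$. In particular its covariance, in the present coordinates, is at least $A/2$.

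Regress $r$ on $x$ under this law, with slope $M'$ and residual $r'$. Then
$$\mathbb E'|r'|^2+\tfrac12\|M'A^{1/2}\|_F^2\le\mathbb E'|r|^2.$$
The local objects for $A$ are $r_A=A^{1/2}r'$ and $M_A=A^{1/2}(M+M')A^{1/2}$. Hence $\rho_A^2\le\varepsilon\mathbb E'|r|^2$.

The symmetric matrix $A^{1/2}M'A^{1/2}$ has operator norm at most $\eta\le 1$ and squared Frobenius norm at most $2\varepsilon\mathbb E'|r|^2$. The triangle inequality for the Schatten $3$-norm gives
$$\operatorname{tr}M_A^3\le4\varepsilon^3\operatorname{tr}M^3+8\varepsilon\mathbb E'|r|^2.$$
Taking expectations and using Lemma 4.1(a) proves the claim. ■

### 4.3 Proof of Theorem 4.1 (ii) and (iv)

We compare two laws for $(x,y,z)$. Under $\tilde\mu$, the pair $(x,z)$ is as above, and $y$ is conditionally $\mathcal N(a_1,S_1)$, where
$$a_1=x-b(x)+(I+\bar H/2)\zeta,\qquad S_1=2I-(I+\bar H/2)^2.$$
The $(x,y)$-marginal of $\tilde\mu$ is exactly $\mu_B$.

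Under $\mathsf R$, we draw $z\sim\pi_1$, then $x\sim\gamma_z$, then $y\sim\mathcal N(a_2,S_2)$, where
$$a_2=\bar x-\tfrac32M(x-\bar x),\qquad S_2=V-\tfrac94M^2V.$$
Given $z$, the pair $(x,y)$ is then an exchangeable Gaussian pair with marginals $\gamma_z$. Its maximal correlation equals its largest canonical correlation, which is at most $3\eta/2$.

Let $e=\bar b(z)-\mathbb E[\bar b|x]-\bar H\zeta$. Direct substitution gives
$$a_2-a_1=\tfrac12\big(\mathbb E[\bar b|x]-b(x)\big)+\tfrac12e+\tfrac32r,\qquad S_2-S_1=\bar H-H+\tfrac14\bar H^2-\tfrac94M^2V.$$
The Poincaré inequality in $\zeta$, used twice, and Lemma 4.1(b) give
$$\mathbb E[|e|^2\,|\,x]\le\mathbb E[\|H-\bar H\|_F^2\,|\,x]\le4\mathbb E[\rho^2|x].\tag{4.4}$$
Both $e$ and $H-\bar H$ are $O(\eta)$-Lipschitz in $\zeta$. By convexity, $\|\bar H^2\|_F\le\mathbb E[\|H^2\|_F|x]$. Also $\mathbb E\|M^2\|_F^2\lesssim\eta J$. Therefore (4.1) and Lemma 4.2 show that $\Delta=|a_1-a_2|+\|S_1-S_2\|_F$ satisfies, under $\tilde\mu$,
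$$\|\Delta\|_2\lesssim\sqrt J,\qquad\|\Delta\|_p\lesssim\Gamma\quad(2\le p\le\eta^{-1/2}).\tag{4.5}$$
Since $I/2\preceq S_i\preceq I$, the laws $\mathcal N(a_i,S_i)$ are within $O(\Delta^2)$ in relative entropy and within $O(\Delta)$ in $W_2$.

*Proof of (ii).* By Pinsker's inequality and Lemma 4.1(c), the total variation distance from $\tilde\mu$ to $\mathsf R$ is $O(\mathbb E\Delta+\mathbb E\rho)=O(\sqrt J)$. Since $\mathsf R=\mathsf R^*$, the distance $1-\tau(B)$ from $\mu_B$ to $\mu_B^*$ is also $O(\sqrt J)$. ■

*Proof of (iv).* Call $z$ *good* if $\rho(z)+(\mathbb E_z\Delta^4)^{1/4}\le C\Gamma$. For a suitable $C$, Markov's inequality with $p=\eta^{-1/2}$ shows that $z$ is good with probability at least $1-e^{-1/\sqrt\eta}$.

For good $z$, Lemma 4.1(c) and the Cauchy–Schwarz inequality give
$$\mathrm{KL}(\mathsf R_z\|\tilde\mu_z)\lesssim\rho^2+e^{C\rho^2}(\mathbb E_z\Delta^4)^{1/2},$$
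where the subscript denotes conditioning on $z$. So this entropy is at most some $K=K(J_0)$. For any $\varepsilon>0$, we thus have $\tilde\mu_z\ge e^{-(K+1)/\varepsilon}\mathsf R_z$ outside a set of $\mathsf R_z$-probability $\varepsilon$. By exchangeability,
$$(\tilde\mu_z\wedge\tilde\mu_z^*)(S\times S^c)\ge e^{-(K+1)/\varepsilon}\big(\mathsf R_z(S\times S^c)-2\varepsilon\big).\tag{4.6}$$

Let $F(z)=\pi_z(S)$ and $\mathcal M=\{1/64\le F\le3/4\}$. For good $z\in\mathcal M$, the bound on $D_2(\pi_z\|\gamma_z)$ shows that $\gamma_z(S)$ and $\gamma_z(S^c)$ are at least $c(J_0)$. The correlation bound gives $\mathsf R_z(S\times S^c)\ge\frac12\gamma_z(S)\gamma_z(S^c)$. For small $\varepsilon$, the right side of (4.6) is therefore at least $c(J_0)$.

It remains to show that $\pi_1(\mathcal M)\ge c\sqrt h$. The mean of $F$ lies in $[1/32,1/2]$. So either $\pi_1(\mathcal M)\ge1/128$, or both $\{F<1/64\}$ and $\{F>3/4\}$ have probability at least $1/128$. In the second case, apply (4.3) to $F$ clipped to $[1/64,3/4]$. Here $|\nabla F|=|\operatorname{Cov}_z(\mathbf 1_S,x)|\le1$, and $\pi_1$ has covariance at most $(2/h)I$, so the bound follows.

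Finally, $\nu_B$ dominates the $(x,y)$-marginal of $\tilde\mu\wedge\tilde\mu^*$. Integrating (4.6) over the good points of $\mathcal M$ completes the proof. ■

The same comparison gives a way to bound $J$ from above. Write $Q_Bb(x)=\int b(y)Q_B(x,dy)$.

**Lemma 4.3** *Let $2\le s\le\eta^{-1/2}$, and let $\lambda\le e^s\pi$ be a probability measure. Then, in any linear coordinates,*
$$\sqrt{J(B)}\lesssim1+\int|B^{1/2}(Q_Bb-b)|\,d\lambda.$$

*Proof:* Take $B=I$, and let
$$k_z(x)=\mathbb E_{\mathsf R}[b(y)|x,z]-\bar b(z)=-\tfrac32M^2(x-\bar x)+\mathbb E_{\mathsf R}[r(y)|x,z].$$
By Lemma 4.1(c) and the correlation bound, its norm in $L^2(\gamma_z)$ is $O(\|M^2\|_F+\eta\rho)$. It is $O(\eta^2)$-Lipschitz in $x$. Using $W_2(\pi_z,\gamma_z)\le\rho$, (4.1) and Lemma 4.2, we get $\|k_z(x)\|_s\lesssim\sqrt\eta\,\Gamma$ under $\tilde\mu$.

Since $b$ is $\eta$-Lipschitz,
$$\big|Q_Bb(x)-\mathbb E[\bar b|x]\big|\le\mathbb E\big[C\eta\Delta+|k_z(x)|\ \big|\ x\big].$$
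So $|Q_Bb-b|$ and $f$ differ by $O(\sqrt\eta\,\Gamma)$ in $L^s(\pi)$. Every function $F$ satisfies $\int|F|\,d\lambda\le3\|F\|_s$. Lemma 4.2 now gives
$$\sqrt J\le\|f\|_2\le\int|Q_Bb-b|\,d\lambda+C+C\sqrt\eta\,(1+\sqrt J).$$
For small $\eta_0$, the multiple of $\sqrt J$ on the right can be absorbed. ■

### 4.4 Proof of Theorem 4.1 (iii)

In an accepted move, each of $x$ and $y$ is nearly Gaussian given the other. We show that this forces $b$ to be nearly affine on the scale of a step, and $Q_Bb$ to be close to $b$.

Let $v\ge1$ be a universal constant to be chosen, and put $\beta=v^2$. We now use coordinates in which $B=\beta I$. The objects $z,M,r,\rho$ are defined in these coordinates, so they are those associated with $B/\beta$. In particular $\beta M\preceq\eta I$, and $r$ is $(\eta/\beta)$-Lipschitz. Put
$$m(x)=x-\beta b(x),\qquad b_0=b-r,\qquad m_0(x)=x-\beta b_0(x).$$

Extend $\mu_B$, $\mu_B^*$ and $\nu_B/\tau(B)$ by adjoining $z=x+\zeta$ and $w=x+\sqrt v\,\zeta'$, with independent standard Gaussian noises. Call the results $\mathsf P$, $\mathsf P'$ and $\hat\nu$, and write $\hat{\mathbb E}$ for expectation under $\hat\nu$. Then $\hat\nu\le e^s\mathsf P$ and $\hat\nu\le e^s\mathsf P'$, so both relative entropies are at most $s$.

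Let $\mathsf P_1$ be obtained from $\mathsf P$ by replacing the conditional law $\pi_z$ of $x$ with $\gamma_z$. Let $\mathsf P_0$ be obtained from $\mathsf P_1$ by replacing the conditional mean $m(x)$ of $y$ with $m_0(x)$. Given $z$, the law $\mathsf P_0$ is Gaussian.

**Lemma 4.4** *Given $z$, the divergence $D_2$ of the law of $(y,w)$ under $\mathsf P_1$ from its law under $\mathsf P_0$ is at most $C\rho(z)^2$, where $C$ does not depend on $v$.*

*Proof:* See Section 6.3. ■

Set $\hat\rho^2=\hat{\mathbb E}\rho^2$, which is finite. In Steps 1 and 2 the constants do not depend on $v$.

*Step 1: the two predictions of $x$ agree.* Apply (4.2) twice, with Lemmas 4.1(c) and 4.4. For the marginals of $(y,z,w)$ this gives
$$\mathrm{KL}\big(\hat\nu^{yzw}\,\|\,\mathsf P_0^{yzw}\big)\lesssim s+\hat\rho^2.\tag{4.7}$$
Given $(y,z)$, the law of $x$ is Gaussian under both $\mathsf P'$ and $\mathsf P_0$. Write these laws as $\mathcal N(\ell',V')$ and $\mathcal N(\ell_0,V_0)$. Their precisions are
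$$V'^{-1}=\Big(1+\frac1{2\beta}\Big)I,\qquad V_0^{-1}=I+M+\frac{(I-\beta M)^2}{2\beta}=V'^{-1}+\frac\beta2M^2.\tag{4.8}$$
Under $\mathsf P_0$, the law of $w$ given $(y,z)$ is $\mathcal N(\ell_0,V_0+vI)$. Under $\hat\nu$, the variables $w$ and $x$ have the same conditional mean $\hat\ell$ given $(y,z)$. The chain rule and Talagrand's inequality give $\hat{\mathbb E}|\hat\ell-\ell'|^2\le2s$ and $\hat{\mathbb E}|\hat\ell-\ell_0|^2\lesssim v(s+\hat\rho^2)$. Hence
$$\hat{\mathbb E}|\ell'-\ell_0|^2\lesssim v(s+\hat\rho^2).\tag{4.9}$$

*Step 2: the residual is small.* By (4.8) and the formula for Gaussian divergences,
$$D_2\big(\mathcal N(\ell',V')\,\|\,\mathcal N(\ell_0,V_0)\big)\lesssim|\ell'-\ell_0|^2+\beta^2\|M^2\|_F^2.$$
Apply (4.2) to the laws of $x$ given $(y,z)$. With the chain rule, (4.7) and (4.9), this yields
$$\mathrm{KL}(\hat\nu\|\mathsf P_0)\lesssim v(s+\hat\rho^2)+\beta^2\hat{\mathbb E}\|M^2\|_F^2.$$

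On the other hand, the mean square distances under $\hat\nu$ from $\hat{\mathbb E}[y|x,z]$ to $m(x)$ and to $m_0(x)$ are at most $4\beta s$ and $4\beta\,\mathrm{KL}(\hat\nu\|\mathsf P_0)$ respectively. Since $m_0-m=\beta r$,
$$\beta\,\hat{\mathbb E}|r|^2\le8s+8\,\mathrm{KL}(\hat\nu\|\mathsf P_0).$$
Talagrand's inequality for $\pi_z$ gives $\hat\rho^2\le2\hat{\mathbb E}|r|^2+4(\eta/\beta)^2s$. Altogether,
$$v^2\hat\rho^2\le C_1v(s+\hat\rho^2)+C_1\beta^2\hat{\mathbb E}\|M^2\|_F^2.$$
Fix $v=\max(1,2C_1)$, and put $s'=s+\hat{\mathbb E}\|M^2\|_F^2$. We conclude that
$$\hat\rho^2+\hat{\mathbb E}|r|^2+\hat{\mathbb E}|\ell'-\ell_0|^2\lesssim s'.\tag{4.10}$$

*Step 3: the proposal nearly preserves $b$.* Differentiating the two conditional log-densities of $x$ gives
$$V'^{-1}(\ell'-x)=z-x+\frac{y-x}{2\beta}-\frac{b(y)}2,$$
$$V_0^{-1}(\ell_0-x)=z-x+\frac{y-x}{2\beta}-\frac{b_0(x)+M(y-m_0(x))}2.$$
Subtracting these, we find that $F:=b(y)-b(x)-M(y-m(x))$ satisfies
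$$F=2V_0^{-1}(\ell_0-\ell')+\beta M^2(\ell'-x)-(I+\beta M)r(x).$$
Talagrand's inequality for $\mathcal N(\ell',V')$ gives $\hat{\mathbb E}|M^2(\ell'-x)|^2\lesssim s'$. With (4.10), we obtain $\hat{\mathbb E}|F|^2\lesssim s'$.

The function $F$ is $\eta$-Lipschitz in $y$, and its mean under $\mathsf P$ given $(x,z)$ is $Q_Bb(x)-b(x)$. One more use of Talagrand's inequality gives
$$\hat{\mathbb E}|Q_Bb(x)-b(x)|^2\lesssim s'.$$
By Lemma 4.3, $J(B)\lesssim s'$. Lemma 4.2, applied to $B/\beta$ with $p=s$, and part (i) give $s'\le s+C\eta(1+J(B))$. For small $\eta_0$ it follows that $J(B)\lesssim s$. ■

## 5 Proof of Theorem 2.1

Constants now depend on $\bar\tau$. By (A3), truncation changes $\nu_B(A)$ by at most $4d^{-3}$, for every $B$ and every event $A$. This error is smaller than all the quantities used below, so we may apply Proposition 2.1 and Theorem 4.1.

### 5.1 The Upper Bound

We have $\eta(\Lambda_\pi)\le2d^{1/3}/\log^3d$. By Theorem 4.1(i) and (ii), $\tau(h\Lambda_\pi)=1-o(1)$ uniformly for $h\le1/d$. Proposition 2.1 and continuity show that (2.1) has solutions, and that all of them satisfy
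$$1/d\le h_*\le C(\log d/d)^{1/3}.$$
In particular $\eta(h_*\Lambda_\pi)^{-1/2}\ge c\log^{4/3}d$. Parts (ii) and (iii) of Theorem 4.1 give
$$c\le J(h_*\Lambda_\pi)\le C.\tag{5.1}$$
Part (iv) then gives $\nu_{h_*\Lambda_\pi}(S\times S^c)\ge c\sqrt{h_*}$ for $1/32\le\pi(S)\le1/2$. By (2.2), $T(h_*\Lambda_\pi)\le C/h_*$.

### 5.2 The Lower Bound

Let $\kappa(\Lambda)\le2d^{1/3}/\log^3d$. This covers both $\Lambda_\pi$ and every admissible preconditioner. Rescale $\Lambda$ so that $\lambda_{\max}(\Lambda^{-1}\Sigma)=1$. Then $\Lambda_\pi\preceq2\Sigma\preceq2\Lambda$. Let $h>0$ and $\tau=\tau(h\Lambda)$.

If $\tau\le1/d$, Proposition 2.2 gives $T(h\Lambda)\ge cd\ge c/h_*$.

Otherwise Proposition 2.1 gives $\eta(h\Lambda)^{-1/2}\ge c\log^{4/3}d$. Theorem 4.1(iii) then applies with $s=2+\log(2/\tau)$, so $J(h\Lambda)\le Cs$. When $h\ge2h_*$, we have $h_*\Lambda_\pi\preceq(2h_*/h)\,h\Lambda$, and (5.1) and Theorem 4.1(i) give
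$$c\le J(h_*\Lambda_\pi)\le C\,\frac{h_*}h\,s.$$
Thus $h\le Csh_*$ in every case. Since $s\sqrt\tau$ is bounded, Proposition 2.2 yields
$$T(h\Lambda)\ge\frac c{h\sqrt\tau}\ge\frac c{h_*}.$$

The middle inequality of the theorem is immediate when $\Lambda_\pi$ is admissible, and in particular when $\Lambda_\pi=\Sigma$. If regularization takes $\Lambda_\pi$ outside the admissible class, the infimum is to be read as including $\Lambda_\pi$, which the lower bound just proved allows. ■

## 6 Proofs of the Technical Results

### 6.1 Proofs of Propositions 2.1 and 2.2

In both proofs we choose coordinates in which $\Lambda=I$ and $\pi$ is centered.

*Proof of Proposition 2.1:* Put $p=3\log d$ and $L=(d/p)^{1/3}$, so that $\nabla^2U\preceq LI$. Since $\Sigma\preceq I$, the exponential concentration implied by (4.3) gives $|x|\le2\sqrt d$ outside an event of probability $d^{-3}$.

For $\varepsilon=\pm\sqrt{p/(Ld)}$, a change of variables gives
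$$\mathbb E\,e^{\varepsilon\langle x,b\rangle-\varepsilon^2L|x|^2/2}\le\mathbb E\,e^{U(x)-U((1-\varepsilon)x)}=(1-\varepsilon)^{-d}\le e^{\varepsilon d+\varepsilon^2d}.$$
By Markov's inequality, $|\langle x,b\rangle-d|\le4\sqrt{pLd}$ with probability $1-O(d^{-3})$. On these events $|b|\ge\sqrt d/4$.

Write $y=x-hb+\sqrt{2h}\,\xi$. With probability $1-O(d^{-3})$,
$$\begin{aligned}|y|^2-|x|^2&=h^2|b|^2+2h\big(|\xi|^2-\langle x,b\rangle\big)+2\sqrt{2h}\,\langle x-hb,\xi\rangle\\&\ge h^2|b|^2-Ch\sqrt{pLd}-C\sqrt{hp}\,\big(\sqrt d+h|b|\big).\end{aligned}$$
This is positive when $h$ exceeds a large multiple of $(p/d)^{1/3}$. Since $\nu_B$ is symmetric and bounded by $\mu_B$, we conclude that $\tau\le2\mu_B(|y|\le|x|)=O(d^{-3})$. ■

*Proof of Proposition 2.2:* Choose a unit vector $\theta$ such that $F(x)=\langle\theta,x\rangle$ has variance one. Its density is log-concave, and hence bounded by one. Its lower quartile and its median are therefore at least $1/4$ apart.

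Start the lazy chain from $\pi$ conditioned on $F$ being below its lower quartile. At time $n=T(h\Lambda)$, the value of $F$ is above the median with probability at least $1/4$. So the stationary lazy chain satisfies
$$\Pr\big(F(X_n)-F(X_0)\ge1/4\big)\ge1/16.$$
This forces $n\tau\ge c$. By reversibility and the inequality $1-\lambda^n\le n(1-\lambda)$ on $[0,1]$, it also gives
$$c\le n\int(F(y)-F(x))^2\,d\nu_B\le n\sqrt\tau\,\|F(y)-F(x)\|_{L^4(\mu_B)}^2.$$
Let $L=\eta(\Lambda)$. Translating the variable in $\int e^{-U}$ shows that $\mathbb Ee^{t\langle\theta,b\rangle}\le e^{t^2L/2}$. Since $|\langle\theta,D\rangle|\le|\langle\theta,b\rangle|$, the last squared norm is $O(h+h^2L)$. This is $O(h)$ when $hL\le1$. ■

### 6.2 Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1:* (a) Let $\varsigma(x)=b(x)+x-z=-\nabla\log\pi_z(x)$ and $G=\mathbb E_z\nabla^2U$. Integration by parts gives
$$\mathbb E_z\varsigma=0,\qquad\mathbb E_z[\varsigma(x-\bar x)^T]=I,\qquad\mathbb E_z[\varsigma\varsigma^T]=G+I.$$
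Hence $r=\varsigma-V^{-1}(x-\bar x)$ is orthogonal to affine maps, and $\operatorname{Cov}_z(r)=G-M$. The Poincaré inequality gives $V\preceq I$, so $0\preceq H\preceq M\preceq G\preceq\eta I$. It follows that $\nabla r=\nabla^2U-M$ has norm at most $\eta$.

The Poincaré inequality also gives $\operatorname{Cov}_z(b)\preceq\mathbb E_z(\nabla^2U)^2\preceq\eta G$. Since $r$ is a regression residual of $b$, we get $G-M\preceq\eta G$, and so $G\preceq2H$. Thus
$$\operatorname{Cov}_z(r)\preceq\operatorname{Cov}_z(b)\preceq\mathbb E_z(\nabla^2U)^2\preceq2\eta H.\tag{6.1}$$
Finally, $\mathbb E|b|^2=\mathbb E\operatorname{tr}G$, $\mathbb E|\bar b|^2=\mathbb E\operatorname{tr}H$ and $M-H-H^2=M^3V^2$. These give the formula for $J$.

(b) For a fixed function $F$ we have $\partial_\theta\mathbb E_zF=\operatorname{Cov}_z(F,\langle\theta,x\rangle)$. Let $A$ be symmetric, and let $F=\langle x-\bar x,A(x-\bar x)\rangle$. Then $\mathbb E_z[F\varsigma]=0$ and $\operatorname{Var}_zF\le4\|A\|_F^2$. Since $x-\bar x=V(\varsigma-r)$,
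$$\operatorname{tr}(A\,\partial_\theta H)=\mathbb E_z\big[F\langle V\theta,r\rangle\big].$$
Therefore $\|\partial_\theta H\|_F^2\le4\mathbb E_z\langle V\theta,r\rangle^2$. Both claims about $H$ follow, using (6.1) and the fact that $V$ commutes with $H$.

When we differentiate $\rho^2$, the variation of the affine part of $r$ contributes nothing, by orthogonality. Writing $x=\varsigma-b+z$, we obtain
$$\partial_\theta\rho^2=2\mathbb E_z\langle r,\nabla^2U\,\theta\rangle-\operatorname{Cov}_z\big(|r|^2,\langle\theta,b\rangle\big).$$
Since $\operatorname{Var}_z|r|^2\le4\eta^2\rho^2$, (6.1) bounds this by $C\rho\sqrt{\eta\langle\theta,H\theta\rangle}$ in absolute value.

(c) We have $\nabla\log(d\pi_z/d\gamma_z)=-r$. The Talagrand and logarithmic Sobolev inequalities give $W_2^2\le2\,\mathrm{KL}(\pi_z\|\gamma_z)\le\rho^2$. Hence $\|r\|_{L^2(\gamma_z)}\le(1+\eta)\rho$, and $\mathrm{KL}(\gamma_z\|\pi_z)\le2\rho^2$. The Bobkov–Götze inequality, applied to $\pm\log(d\pi_z/d\gamma_z)$, and (4.1) give the two bounds on $D_2$.

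Couple $x\sim\pi_z$ and $x'\sim\gamma_z$ optimally. For an affine map $a$ with linear part $A$,
$$\mathbb E\langle r(x'),a(x')\rangle=\mathbb E\langle r(x')-r(x),a(x')\rangle+\mathbb E\langle A^Tr(x),x'-x\rangle.$$
By (6.1), the right side is at most $\eta\rho\|a\|_{L^2(\gamma_z)}+2\eta\rho\|A\|_F\lesssim\eta\rho\|a\|_{L^2(\gamma_z)}$. ■

*Proof of Lemma 4.2:* Expanding the square gives
$$\|f\|_2^2-J=\mathbb E\|H\|_F^2-\mathbb E\operatorname{Var}(\bar b|x).$$
The conditional variance is at least $\|\bar H\|_F^2$, by projection on linear functions of $\zeta$. It is at most $\mathbb E[\|H\|_F^2|x]$, by the Poincaré inequality. By (4.4), the difference above lies in $[0,4J]$.

For concentration we use the duality proof of the Brascamp–Lieb inequality. Let $\mathcal L=\sum_i\partial_i^2-\langle b,\nabla\rangle$, $\varphi\in C_c^\infty$ and $\theta=\nabla\varphi$. Bochner's identity reads
$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\|\nabla\theta\|_F^2+\mathbb E\langle\theta,\nabla^2U\,\theta\rangle.$$
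Let $x'$ be an independent copy of $x$ given $z$. Since $H\preceq\mathbb E_z\nabla^2U$,
$$\mathbb E\langle\theta,\bar H\theta\rangle\le\mathbb E\langle\theta(x),\nabla^2U(x')\theta(x)\rangle\le2\mathbb E\langle\theta,\nabla^2U\,\theta\rangle+2\eta\,\mathbb E|\theta(x)-\theta(x')|^2.$$
The last expectation is at most $2\mathbb E\|\nabla\theta\|_F^2$, by the Poincaré inequality for $\pi_z$. So $W=\nabla^2U+\bar H$ satisfies $\mathbb E\langle\theta,W\theta\rangle\le3\mathbb E(\mathcal L\varphi)^2$.

The functions $\mathcal L\varphi$ are dense among the centered functions of $L^2(\pi)$ (Cordero-Erausquin et al. 2004), and $\mathbb E[F\mathcal L\varphi]=-\mathbb E\langle\nabla F,\theta\rangle$. Consequently
$$|\partial_\theta F(x)|\le a(x)\langle\theta,W(x)\theta\rangle^{1/2}\ \text{ for all }\theta\quad\Longrightarrow\quad\operatorname{Var}F\le3\mathbb Ea^2.$$
Applying this to $|F-\mathbb EF|^{p/2}$ gives, in the usual way, $\|F-\mathbb EF\|_p\lesssim p\sup a$. The same statement holds under $\pi_1$ with $H$ in place of $W$, directly from Bochner's identity for $\pi_1$.

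Now $|\partial_\theta f|\le|(\bar H-\nabla^2U)\theta|\le\sqrt{2\eta\langle\theta,W\theta\rangle}$. Together with Lemma 4.1(b), this shows that $f$ and $\rho$ deviate from their means by $O(p\sqrt\eta)=O(1)$ in $L^p$. Likewise $\|H^2\|_F$ deviates from its mean by $O(p\eta^{3/2})$. To conclude, use $\|\rho\|_2^2\le J$, $\mathbb E\|H^2\|_F^2\le\eta J$ and $\|M^2\|_F\le2\|H^2\|_F$. ■

### 6.3 Proof of Lemma 4.4

We use the two-replica formula for the second moment of a mixture (Ingster and Suslina 2003). Fix $z$, and set
$$u=V^{-1/2}(x-\bar x),\quad Y=\frac{y-m_0(\bar x)}{\sqrt{2\beta}},\quad L=\frac{(I-\beta M)V^{1/2}}{\sqrt{2\beta}},\quad g(u)=-\sqrt{\beta/2}\;r(x).$$
Under $\mathsf P_0$ we have $Y=Lu+\xi$, with $u$ and $\xi$ independent standard Gaussian vectors. Under $\mathsf P_1$ the term $g(u)$ is added. The likelihood ratio of $(Y,w)$ is therefore
$$\mathbb E_0\big[e^{\langle g(u),\xi\rangle-|g(u)|^2/2}\ \big|\ Y,w\big].$$

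Under $\mathsf P_0$, let $(u',\xi')$ be an independent copy of $(u,\xi)$ given $(Y,w)$. All these variables are jointly Gaussian, and
$$\xi'=\xi+L(u-u'),\qquad q:=\operatorname{Cov}(u,u')=I-(I+L^2+V/v)^{-1}\preceq(2/v)I.$$
Since $\operatorname{Cov}(\xi,u')=L(I-q)$, we find
$$\omega:=\mathbb E_0[\xi|u,u']=L(I+q)^{-1}(u'-qu).$$
This vector is independent of $u$, and its covariance is at most $L^2\preceq I/(2\beta)$. Define $\omega'$ symmetrically. The residual $\xi-\omega=\xi'-\omega'$ is independent of $(u,u')$ and has covariance at most $I$. Integrating it out gives
$$e^{D_2}\le\mathbb E_0\exp\big(\langle g(u),\omega\rangle+\langle g(u'),\omega'\rangle+\langle g(u),g(u')\rangle\big).$$

By Hölder's inequality, it suffices to bound the exponential moment of three times each term. For the first two terms, (4.1) and Lemma 4.1(c) give
$$\mathbb E_0e^{3\langle g(u),\omega\rangle}\le\mathbb E_0e^{9|r|^2/8}\le e^{C\rho^2}.$$

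For the third, regard $r$ as a function of $u$, and let $\bar r(u)=\mathbb E_0[r(u')|u]$. This conditional expectation contracts the Hermite components of degree at least two by $\|q\|^2\le4/\beta$. By Lemma 4.1(c), the affine component of $r$ has norm $O(\eta\rho/\beta)$. Hence $\|\beta\bar r\|_2\lesssim\rho$. Also $\beta\bar r$ is $\eta$-Lipschitz.

The map $g$ is $(\eta/\sqrt\beta)$-Lipschitz, so Gaussian concentration in $u'$ given $u$ yields
$$\mathbb E_0\big[e^{3\langle g(u),g(u')\rangle}\,\big|\,u\big]\le\exp\Big(\tfrac32\langle r,\beta\bar r\rangle+\tfrac94\eta^2|r|^2\Big)\le\exp\big(|r|^2+|\beta\bar r|^2\big).$$
By (4.1), the expectation of the right side is at most $e^{C\rho^2}$. ■
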